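# A necessary and sufficient condition for unbiased estimation under adaptive threshold sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

An adaptive threshold sampler keeps an item when its random priority falls below a threshold that may depend on all the priorities. Ting gave sufficient conditions under which Horvitz–Thompson estimators of higher degree, derived for fixed thresholds, stay unbiased for such samples.

We determine exactly which measurable rules have this property for all priority distributions. Apart from positivity, the condition is that when the priorities of a sampled set are redrawn below their thresholds, *at least one* of those thresholds stays the same. For monotone rules whose thresholds are bounded below, unbiasedness under a single priority distribution already forces the condition. For Lipschitz rules that violate it, a determinant removes the bias. As an application, we show that the weights in multi-objective priority sampling can be positively correlated, and we give an explicit unbiased variance estimator.

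## 1 Introduction

A sampler that tunes its thresholds to its own random draws leaves the analyst with three questions:

- Which rules allow the thresholds to be treated as fixed?
- In which direction do the other rules err?
- How can the error be removed?

Earlier work answers the first question with sufficient conditions. Priority sampling gives unbiased, uncorrelated weights [8], as do certain combinations of bottom-$k$ samples that share their priorities [4]. The 1-goodness condition of [6] covers linear estimators. Ting [11, Theorem 4] treats estimators of any degree under a distributional hypothesis called substitution compatibility, which is checked through a leave-$v$-out criterion. The later version of that paper [12] has the most general results we know of. It covers *substitutable* rules and *sequential* rules, and it handles other rules by lowering their thresholds separately for each term of the estimator.

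Our main result, theorem 2, replaces these criteria by one that is both necessary and sufficient. It holds at every degree and assumes only that the rule is measurable. The class it identifies is strictly larger than the substitutable and sequential classes together. Theorem 3 answers the second question for monotone rules: the bias of a product of weights is always upward. Theorem 4 answers the third for Lipschitz rules, without changing the thresholds.

The proof borrows from the theory of *process functions*, which describe consistent communication without a causal order. On finite alphabets these are characterized by unique fixed points [2] and by parity and pairwise exclusivity conditions [7], and they can be reduced one party at a time [1]. Our lemma 8 is a variant of those characterizations and of Richard's theorem on Boolean networks [10], and lemma 11 adapts the reduction. The finite results do not apply directly, because our priorities are continuous and a sampled priority is confined below its own threshold. Section 3.2 shows that the second difference changes the answer.

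Section 2 fixes notation. Section 3 states the characterization and section 4 gives the correction. Section 5 applies both to particular designs. The longer proofs are in appendix A.

## 2 Sampling model

### 2.1 Thresholding rules

The data $x_1,\dots,x_n$ are fixed. The priorities $R_1,\dots,R_n$ are independent, with cdfs $F_i$. We call $F=(F_i)$ *admissible* if each $F_i$ is a distribution on $(0,1)$ with a positive density $f_i$.

A *rule* is a Borel map $\tau:(0,1)^n\to[0,1]^n$, which may depend on the data in any way. Item $i$ is sampled if $R_i<\tau_i(R)$. Table 1 lists the notation. Inequalities between vectors are coordinatewise.

| Symbol | Meaning |
|---|---|
| $r_\lambda,\ r_{-\lambda}$ | Coordinates inside and outside an index set $\lambda$ |
| $Z_i$ | $1\{R_i<\tau_i(R)\}$ |
| $W_i$ | $Z_i/F_i(\tau_i(R))$, taken to be $0$ if $Z_i=0$ |
| $Z^\lambda,\ W^\lambda$ | Products over $i\in\lambda$ |
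| $\omega^\lambda(r)$ | $\prod_{i\in\lambda}1\{r_i<\tau_i(r)\}/\tau_i(r)$, which is $W^\lambda$ for uniform priorities |
| $\Lambda$ | A family of nonempty index sets, closed under taking nonempty subsets |

Table 1: Notation

The usual choice of $\Lambda$ is all sets of size at most $d$. Replacing $R_i$ by $F_i(R_i)$ and $\tau_i$ by $F_i(\tau_i)$ turns any scheme with continuous priorities into one with uniform priorities and the same weights. We call this *standardizing*. For admissible $F$ it preserves strict order and null sets in both directions.

### 2.2 Estimators

As in [12], we study the pseudo-Horvitz–Thompson estimators

$$\hat\theta=\sum_{\lambda\in\Lambda}h_\lambda(x_\lambda)W^\lambda\qquad\text{of}\qquad\theta=\sum_{\lambda\in\Lambda}h_\lambda(x_\lambda).\tag{1}$$

They cover subset sums and U-statistics. They are all unbiased exactly when $\mathbb EW^\lambda=1$ for every $\lambda\in\Lambda$.

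The form (1) is forced in the following sense. Suppose that $\sum_{\lambda\in\Lambda}\beta_\lambda(x_\lambda,t)Z^\lambda$ is unbiased for $\theta(x)$ for all data $x$ and all fixed thresholds $t>0$, and that $\beta_\lambda$ vanishes when one of its data arguments is $0$. Set the data outside $A$ to zero and apply Möbius inversion in $A$. This shows that $\beta_\lambda\prod_{i\in\lambda}F_i(t_i)$ does not depend on $t$, so the estimator has the form (1).

Some such restriction is needed, including in [11, Theorem 4]. With uniform priorities, $\sum_i(Z_i-\tau_i)$ has mean $0$ for every fixed threshold, but mean $(k-n)/(n+1)$ for the bottom-$k$ threshold.

## 3 Redraws and unbiasedness

### 3.1 Redrawing a priority sample

Consider a bottom-$k$ sample, whose threshold is the $(k+1)$th smallest priority. Choose some sampled items and redraw their priorities below the threshold. The threshold does not move.

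Substitutability [12] and the leave-$v$-out criterion [11] ask in effect for the same behavior: *every* threshold of the chosen items survives the redraw. A sequential rule [12] has an ordering of the items in which the threshold of the *first* chosen item survives. The exact requirement is that *some* threshold survives. Which one it is may depend on both the old and the new priorities.

### 3.2 Redraw compatibility

**Definition 1.** A rule $\tau$ is *redraw compatible with* $\Lambda$ if the following hold for every $\lambda\in\Lambda$.

**(P)** For almost every $r_{-\lambda}$, the set $\{r_\lambda: r_\lambda<\tau_\lambda(r)\}$ has positive measure.

**(R)** For almost every $(r,r')\in(0,1)^n\times(0,1)^\lambda$ with $r_\lambda<\tau_\lambda(r)$ and $r'<\tau_\lambda(r)$,

$$\tau_i(r',r_{-\lambda})=\tau_i(r)\quad\text{for at least one } i\in\lambda.$$

Both conditions refer to Lebesgue measure and do not involve $F$. Standardizing with an admissible $F$ does not affect them. Condition (P) says that $\lambda$ can be sampled whatever the other priorities are. It follows from the stronger condition

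**(B)** For almost every $r_{-\lambda}$, $\ \inf_{r_\lambda}\min_{i\in\lambda}\tau_i(r)>0$.

In (R), the set $\lambda$ need not remain sampled after the redraw. It would not be enough to compare only points at which $\lambda$ is sampled, which is the direct analogue of pairwise exclusivity [7]. For example, take two uniform priorities with $\tau_1=\frac12+\frac12 1\{r_2\ge\frac12\}$ and $\tau_2=1-\frac12 1\{r_1\ge\frac12\}$. Then $\tau_2=1$ whenever both items are sampled, yet $\mathbb EW_1W_2=3/4$.

### 3.3 The characterization

**Theorem 2 (Exact substitution).** *For any rule $\tau$ and any family $\Lambda$, the following are equivalent.*

*(a) $\tau$ is redraw compatible with $\Lambda$.*

*(b) Every estimator of the form (1) is unbiased, for every admissible $F$.*

*(c) For every admissible $F$, every $\lambda\in\Lambda$ and every Borel $g\ge0$ on $(0,1)^\lambda$,*

$$\mathbb E\big[W^\lambda g(V_\lambda)\mid R_{-\lambda}\big]=\int_{(0,1)^\lambda} g(v)\,dv\quad\text{a.s.},$$

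*where $V_i=F_i(R_i)/F_i(\tau_i(R))$ for sampled $i$.*

*Proof.* Taking $g=1$ shows that (c) implies (b). Appendix A.2 proves that (a) implies (c), and appendix A.3 proves that (b) implies (a). □

The quantifier over $F$ is the natural one here: in [11], a rule counts as substitution compatible when it is so for any independent priorities. The factorization required there writes the law of the thresholds on the event $\{Z^\lambda=1\}$ as $\prod_{i\in\lambda}F_i(\tau_i)$ times a second law. On positive thresholds that second law has total mass $\mathbb EW^\lambda$. Theorem 2 therefore identifies the rules for which it is a probability law, which is what the substitution argument needs.

If a rule uses extra randomness independent of $R$, the implication from (a) to (c) can be applied conditionally on that randomness.

### 3.4 Monotone rules

A rule that fails (R) might still happen to be unbiased for the one distribution in use. For monotone rules satisfying (B), this cannot occur.

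**Theorem 3 (Monotone rules).** *Suppose each $\tau_i$ is nondecreasing in every coordinate and (B) holds for all $\lambda\in\Lambda$. Then $\mathbb EW^\lambda\ge1$ for every $\lambda\in\Lambda$ and every admissible $F$. If equality holds for all $\lambda\in\Lambda$ under a single admissible $F$, then $\tau$ is redraw compatible with $\Lambda$.*

*Proof.* See appendix A.4. □

In particular, if $\Lambda$ contains all pairs, unbiased weights from such a rule are never negatively correlated. They are all uncorrelated exactly when (R) holds for pairs.

## 4 Correcting incompatible rules

In this section the priorities are standardized. Where the derivatives exist, define the matrix

$$D_\lambda=\left(\frac{r_j}{\tau_i}\frac{\partial\tau_i}{\partial r_j}\right)_{i,j\in\lambda}.$$

The next result applies the classical integral formula for the degree of a map. Determinants play a similar role in anticipating changes of Gaussian measure [9].

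**Theorem 4 (Determinant correction).** *Suppose (B) holds for $\lambda$, and $r_\lambda\mapsto\tau_\lambda(r)$ is Lipschitz for almost every $r_{-\lambda}$. Then*

$$\mathbb E\big[W^\lambda\det(I-D_\lambda)\mid R_{-\lambda}\big]=1\quad\text{a.s.}$$

*If this holds for all $\lambda\in\Lambda$, replacing $W^\lambda$ by $W^\lambda\det(I-D_\lambda)$ in (1) gives an unbiased estimator whenever these weights are integrable. They are integrable if they are nonnegative.*

*Proof.* Fix $r_{-\lambda}$ and extend $\tau_\lambda$ to $[0,1]^\lambda$ by continuity. Put $Y_i=\min\{1,r_i/\tau_i(r)\}$ for $i\in\lambda$. The map $Y$ is Lipschitz, with $Y_i=0$ when $r_i=0$ and $Y_i=1$ when $r_i=1$.

Where $\lambda$ is sampled,

$$\partial_jY_i=\frac{r_i}{\tau_i}\,(I-D_\lambda)_{ij}\,\frac1{r_j}.$$

Elsewhere some $Y_i$ is at its maximum, so its gradient vanishes wherever it exists. Hence $\det\nabla Y=\omega^\lambda\det(I-D_\lambda)$ almost everywhere, and we must show that $\int\det\nabla Y=1$.

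Extend $Y$ to $\mathbb R^\lambda$ by composing it with the nearest-point projection onto the cube. The Jacobian determinant is zero almost everywhere outside the cube. Mollify with radius less than $1$. As the radius shrinks, the derivatives converge boundedly almost everywhere. It therefore suffices to treat a smooth $Y$ on $Q=[-1,2]^\lambda$ with $Y_i=0$ on the face $r_i=-1$ and $Y_i=1$ on the face $r_i=2$.

Replace the components $Y_i$ by $X_i=(r_i+1)/3$, one at a time. By Stokes' theorem, each replacement changes the integral by

$$\pm\int_{\partial Q}(Y_i-X_i)\bigwedge_{j\ne i}dY'_j,\qquad Y'_j\in\{Y_j,X_j\}.$$

On the faces normal to coordinate $i$, the first factor is zero. On the faces normal to $j\ne i$, the function $Y_j'$ is constant. So the integral never changes, and it equals $\int_Q\det\nabla X=1$. □

For Lipschitz rules this makes theorem 2 a local test. Draw an arc $i\to j$ when $\partial_j\tau_i(R)\neq0$, allowing $i=j$.

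**Corollary 5.** *Suppose the hypotheses of theorem 4 hold for every $\lambda\in\Lambda$. Then $\tau$ is redraw compatible with $\Lambda$ if and only if, almost surely, no sampled set $\lambda\in\Lambda$ contains a directed cycle.*

*Proof.* Suppose there is no such cycle. Then $D_\lambda$ is nilpotent when $\lambda$ is sampled, so $\mathbb E[W^\lambda\mid R_{-\lambda}]=1$. The same holds whenever the $F_i$, $i\in\lambda$, are smooth diffeomorphisms of $[0,1]$, because standardizing then preserves the hypotheses and the arcs within $\lambda$. Appendix A.3 uses only such $F_i$, so (a) follows.

Conversely, assume (R). For almost every $r$ at which $\lambda$ is sampled, $\tau_\lambda$ is differentiable in $r_\lambda$, and by continuity the conclusion of (R) holds for all $r'$ near $r_\lambda$. If $\lambda$ were the vertex set of a cycle, each $\tau_i$ with $i\in\lambda$ would have a nonzero gradient in $r_\lambda$. A small step in a direction orthogonal to none of these gradients would change every threshold, a contradiction. □

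## 5 Applications to sampling designs

### 5.1 Overlapping strata

The composition theorem in [11] guarantees only degree 1 for a maximum of thresholds. When the thresholds are built from the same priorities, higher degrees are available as well.

**Corollary 6.** *If each $\tau_i$ is built from priorities and constants by finitely many minima and maxima, then (R) holds for every $\lambda$.*

*Proof.* Choose $i\in\lambda$ with the largest threshold $t=\tau_i(r)$. The old and new priorities in $\lambda$ are all below $t$. Whether a min–max expression is $\ge t$ depends only on which of its arguments are $\ge t$, and likewise for $>t$. So $\tau_i$ is still $t$ after the redraw. □

Suppose that overlapping strata cover the items and each keeps its $k$ smallest priorities. Then $\tau_i$ is the largest threshold among the strata containing $i$, where a stratum with at most $k$ items has threshold $1$. Order statistics are min–max expressions, and (B) holds for $|\lambda|\le k$. So every estimator (1) of degree at most $k$ is unbiased. Degrees 1 and 2 are due to Cohen and Kaplan [4].

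### 5.2 A rule with no sequential order

Let $n=3$ and $y_i=1\{r_i\ge1/4\}$. With indices taken modulo 3, set

$$\tau_i=1-\tfrac12(1-y_{i+1})\,y_{i+2}.$$

The underlying Boolean map is known as the Lugano process [7] and also appears in [10].

No threshold depends on its own priority, so (R) holds for singletons. For the pair $\{1,2\}$, the threshold $\tau_1$ is constant if $y_3=0$, and $\tau_2$ is constant if $y_3=1$. The other pairs are symmetric. At any point at most one threshold differs from $1$, so a redraw of all three priorities changes at most two thresholds. Condition (B) is clear. By theorem 2, all estimators (1) are unbiased.

When all priorities are below $1/4$, all three items are sampled with threshold $1$, and each threshold can be lowered by redrawing the other two priorities. No item can come first. The rule is thus neither substitutable nor sequential, even if the ordering may depend on the realized priorities.

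### 5.3 Multi-objective sampling

In multi-objective priority sampling [3, 5], item $i$ has one uniform variable $U_i$ and a weight $w_{is}>0$ for each of finitely many objectives $s$. Fix $2\le k<n$, and let $\kappa_s$ be the $(k+1)$th smallest of the ratios $U_j/w_{js}$. The union of the size-$k$ priority samples has the rule

$$\tau_i=\min\{1,\ \max_s w_{is}\kappa_s\}.$$

Off finitely many hyperplanes, $\tau_i$ is locally either $1$ or a constant multiple of a single $U_j$. In the second case $i\to j$, meaning that item $j$ sets the threshold of item $i$. The arcs leaving sampled items can be read from the $k+1$ smallest ratios of each objective. Write $i\leftrightarrow j$ if both arcs are present.

**Theorem 7 (Multi-objective weights).** *For $1\le|\lambda|\le k$,*

$$\mathbb E\big[W^\lambda\,1\{\lambda\text{ contains no directed cycle}\}\big]=1.\tag{2}$$

*For $i\ne j$, $\ \mathrm{Cov}(W_i,W_j)=\mathbb E[W_iW_j1\{i\leftrightarrow j\}]$. An unbiased estimator of the variance of $\sum_ix_iW_i$ is*

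$$\sum_i x_i^2W_i(W_i-1)+2\sum_{i<j:\ i\leftrightarrow j}x_ix_jW_iW_j.\tag{3}$$

*Proof.* The rule is Lipschitz, and (B) holds because $\kappa_s\ge\min_{j\notin\lambda}U_j/w_{js}$. The matrix $D_\lambda$ is the adjacency matrix of the arcs within $\lambda$, and it has at most one nonzero entry per row. If there is no cycle, it is nilpotent and $\det(I-D_\lambda)=1$. If there is a cycle, the rows of $I-D_\lambda$ indexed by the cycle sum to zero. Theorem 4 now gives (2).

A sampled item has no loop, since $i\to i$ means $\tau_i=U_i$. So $\mathbb EW_i=1$. Each $W_i$ is at most a constant times $1/U_{(k+1)}$, which is square integrable for $k\ge2$. The covariance formula follows from (2) for pairs, and taking expectations in (3) gives the variance. □

The covariances can be strictly positive. Take $n=3$, $k=2$ and two objectives with weights $(2,1,1)$ and $(1,2,1)$. Then

$$\tau_1=\min\{1,\max(U_1,2U_2,2U_3)\},$$

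and $\tau_2$ is symmetric. On the event $U_2<U_1$, both items are sampled with $1\leftrightarrow2$ exactly when $U_3<U_2$ and $U_1<\min\{2U_2,1/2\}$, up to a null set. Therefore

$$\mathrm{Cov}(W_1,W_2)=2\int_0^{1/2}\!\!\int_{u_1/2}^{u_1}\frac{u_2}{4u_1u_2}\,du_2\,du_1=\frac18 .$$

The variance comparison in [3, Section 4] appeals to zero covariances. The example shows that this step fails for the union, although it does not refute the bound stated there.

No unbiased variance estimator for this design is given in [11]. One can be derived by the recalibration method of [12], which replaces $\tau_i$ by $\tilde\tau_i=\inf_{r_\lambda}\tau_i$ in the term for $\lambda$. The recalibrated weight has second moment $\mathbb E\prod_{i\in\lambda}\tilde\tau_i^{-1}$. The weight in (2) has mean $1$ given $U_{-\lambda}$ and is at most $\prod_{i\in\lambda}\tilde\tau_i^{-1}$, so its variance is never larger. Moreover, (3) adds at most one cross term per two objectives to the usual formula, because mutual pairs are disjoint and consist of items that attain some $\kappa_s$.

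## 6 Conclusion

Given positivity, adaptive thresholds can be treated as fixed in pseudo-Horvitz–Thompson estimators, for all priority distributions, exactly when redrawing a sampled set almost surely leaves one of its thresholds in place. For Lipschitz rules bounded below, the only obstruction is a cycle of sampled items that influence one another's thresholds, and a determinant accounts for it exactly.

We have no comparable correction for discontinuous rules that fail the condition. For those, recalibration [12] remains available.

## A Proofs

### A.1 A lemma on cubes

Let $b:\{-1,1\}^m\to\{0,1\}^m$. A *face* with nonempty free set $A$ is obtained by fixing the coordinates outside $A$. The whole cube is a face.

Call a face *balanced* if $\sum_v\prod_{i\in A}v_ib_i(v)=0$, where the sum is over its vertices. Call it *reversing* if it has opposite vertices $v,v'$ with $b_i(v)=1$ and $b_i(v')=0$ for all $i\in A$.

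**Lemma 8.** *All faces are balanced if and only if no face is reversing.*

*Proof.* First suppose that all proper faces are balanced, and put $c=\sum_v\prod_{i=1}^m v_ib_i(v)$. For $\sigma\in\{-1,1\}^m$, let $N(\sigma)$ count the vertices with $v_i(2b_i(v)-1)=\sigma_i$ for all $i$. Then

$$N(\sigma)=\sum_v\prod_i\big(1\{v_i=-\sigma_i\}+\sigma_iv_ib_i(v)\big)=1+c\prod_i\sigma_i,\tag{4}$$

because every other term of the expansion is, up to sign, the balance sum of a proper face.

Suppose all faces are balanced and one is reversing. Restrict to that face, with opposite vertices $v,v'$ as in the definition. Both are counted by $N(v)$, whereas (4) gives $N(v)=1$. This is a contradiction.

Conversely, if some face is unbalanced, restrict to a minimal one. Then $c$ is a nonzero integer. Since $N\ge0$, (4) forces $c=\pm1$ and $N\in\{0,2\}$. As $c\neq0$, some vertex $v$ has $b(v)=(1,\dots,1)$. It is counted by $N(v)$, and hence so is a second vertex $v'$. This means $b_i(v')=0$ whenever $v_i'\ne v_i$. The face spanned by $v$ and $v'$ is reversing. □

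### A.2 Sufficiency in theorem 2

For $a,a'\in(0,1)^\lambda$ and a function $g$ on $(0,1)^n$, write

$$\Delta_{a,a'}g=\sum_{B\subseteq\lambda}(-1)^{|B|}g(a'_B,a_{\lambda\setminus B},r_{-\lambda}).$$

The $2^{|\lambda|}$ arguments are the vertices of a cube. Say that a rule is *balanced on* $\lambda$ if, for almost every $(a,a',r_{-\lambda})$,

$$\Delta_{a,a'}1\{\tau_\lambda=t\}=0\quad\text{for all } t \text{ with } t>a \text{ and } t>a'.\tag{5}$$

Only the finitely many values of $t$ attained at vertices matter, so this is a Borel condition.

**Lemma 9.** *If (R) holds for all nonempty subsets of $\lambda$, then $\tau$ is balanced on $\lambda$.*

*Proof.* Each ordered pair of opposite vertices of a face is a coordinate projection of $(a,a',r_{-\lambda})$. So for almost every cube, all these pairs avoid the null sets in (R). Fix such a cube and any $t>a,a'$, and put $b_i=1\{\tau_i=t_i\}$.

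On a reversing face with free set $A$, the set $A$ is sampled at one vertex with thresholds $t_A$. The opposite vertex is a redraw below $t_A$ that changes all of these thresholds, contrary to (R). So no face is reversing, and lemma 8 gives (5). □

**Lemma 10.** *Let $\tau$ be balanced on $\{j\}$, and let $c(y)$ be the measure of $S_y=\{z:z<\tau_j(z,y)\}$, where $y=r_{-j}$. For almost every $y$, the set $S_y$ equals $(0,c(y))$ up to a null set, and $\tau_j(z,y)=c(y)$ for almost every $z$ in it.*

*Proof.* Fix $y$ outside a null set. If $S_y$ is null, there is nothing to prove. Otherwise, by (5), for almost every $z\in S_y$ the function $\tau_j(\cdot,y)$ equals $\tau_j(z,y)$ almost everywhere on $(0,\tau_j(z,y))$. Any two of these intervals overlap, so $\tau_j(z,y)$ takes a single value $t$ for almost every $z\in S_y$. It follows that $S_y=(0,t)$ up to a null set, and $t=c(y)$. □

**Lemma 11 (Eliminating an item).** *Let $j\notin\lambda$, and let $\tau$ be balanced on $\{j\}$, on $\lambda$ and on $\lambda\cup\{j\}$. Suppose the function $c$ of lemma 10 is positive almost everywhere, and reset it to $1$ where it is zero. Then the rule $\tau^*(r)=\tau(r_jc(r_{-j}),r_{-j})$ is balanced on $\lambda$.*

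*Proof.* Fix $a$, $a'$ and the coordinates outside $\lambda\cup\{j\}$. Let $y^B$, for $B\subseteq\lambda$, be the vertices of the resulting cube with coordinate $j$ omitted. By Fubini's theorem we may assume three things:

- the conclusion of lemma 10 holds, with $c>0$, at every $y^B$;
- (5) holds on $\lambda$ for almost every value of $r_j$;
- (5) holds on $\lambda\cup\{j\}$ for almost every pair of values of $r_j$.

Let $C$ be the finite set of values $c(y^B)$. For $s\in C$ and $t>a,a'$, define

$$\Phi_{s,t}(z)=\sum_{B\subseteq\lambda}(-1)^{|B|}1\{c(y^B)=s,\ \tau_\lambda(z,y^B)=t\}.$$

For almost every $z<s$, lemma 10 shows that $c(y^B)=s$ if and only if $\tau_j(z,y^B)=s$. Balance on $\lambda\cup\{j\}$ therefore gives, for almost every $(z,z')\in(0,s)^2$, that $\Phi_{s,t}(z)=\Phi_{s,t}(z')$ for all $t>a,a'$.

Hence, for almost every $(u,z)\in(0,1)\times(0,\min C)$ and all $t>a,a'$,

$$\sum_{s\in C}\Phi_{s,t}(us)=\sum_{s\in C}\Phi_{s,t}(z)=\sum_B(-1)^{|B|}1\{\tau_\lambda(z,y^B)=t\}=0.$$

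The last equality is balance on $\lambda$. The left side is $\Delta_{a,a'}1\{\tau^*_\lambda=t\}$ at $r_j=u$. □

*Proof that (a) implies (c).* Standardize the priorities. On the set where $A$ is sampled, let $\Psi_A(r)$ be the vector obtained from $r$ by replacing $r_i$ with $r_i/\tau_i(r)$ for each $i\in A$.

By induction on $|A|$, we construct for every $A\in\Lambda\cup\{\emptyset\}$ a Borel map $\Gamma_A:(0,1)^n\to(0,1)^n$ with two properties.

(i) For all Borel $g\ge0$, $\ \int\omega^A(r)\,g(\Psi_A(r),r)\,dr=\int g(u,\Gamma_A(u))\,du$.

(ii) The rule $\tau\circ\Gamma_A$ is balanced on every nonempty $B$ disjoint from $A$ with $A\cup B\in\Lambda$.

For $A=\emptyset$, take the identity and use lemma 9.

Now let $\lambda\in\Lambda$. Pick any $j\in\lambda$, and put $A=\lambda\setminus\{j\}$ and $\tau'=\tau\circ\Gamma_A$. By (ii), lemma 10 applies to $\tau'$ and gives a function $c_j(u_{-j})$. Using (i) and then rescaling $u_j$,

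$$\begin{aligned}\int\omega^\lambda(r)\,g(\Psi_\lambda(r),r)\,dr&=\int\frac{1\{u_j<\tau'_j(u)\}}{\tau'_j(u)}\,g\Big(\big(u_j/\tau_j'(u),u_{-j}\big),\Gamma_A(u)\Big)\,du\\&=\int_{\{c_j>0\}} g\Big(u,\Gamma_A\big(u_jc_j(u_{-j}),u_{-j}\big)\Big)\,du.\end{aligned}\tag{6}$$

In particular, the image of the measure $\omega^\lambda\,dr$ under $\Psi_\lambda$ has density $\rho(u)=1\{c_j(u_{-j})>0\}$.

This image measure does not depend on the choice of $j$. So for every $j\in\lambda$, averaging over $u_j$ leaves $\rho$ unchanged almost everywhere. Since $\Psi_\lambda$ fixes the coordinates outside $\lambda$,

$$\rho(u)=\int\rho(v,u_{-\lambda})\,dv=\int\omega^\lambda(v,u_{-\lambda})\,dv\quad\text{a.e.}$$

The right side is positive almost everywhere by (P). Hence $c_j>0$ almost everywhere.

Fix one $j$, reset $c_j$ to $1$ on its zero set, and define $\Gamma_\lambda(u)=\Gamma_A(u_jc_j(u_{-j}),u_{-j})$. Then (6) is property (i) for $\lambda$. If $B$ is nonempty, disjoint from $\lambda$, and $\lambda\cup B\in\Lambda$, then $\tau'$ is balanced on $\{j\}$, on $B$ and on $B\cup\{j\}$. Lemma 11 gives property (ii), which completes the induction.

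By (i), $\Psi_\lambda$ carries $\omega^\lambda\,dr$ to Lebesgue measure on $(0,1)^n$. It also fixes $r_{-\lambda}$, and (c) follows. □

### A.3 Necessity in theorem 2

For a function $G(z,t)$ of two real variables, put $LG=\partial_z(zG)$. Let $\mathcal G$ be the space of polynomials with $G(t,t)\equiv0$.

**Lemma 12.** *Suppose that for every $\lambda\in\Lambda$ the function $\omega^\lambda$ is integrable and, for all choices of $G_i\in\mathcal G$,*

$$\int\omega^\lambda(r)\prod_{i\in\lambda}(LG_i)(r_i,\tau_i(r))\,dr_\lambda=0\quad\text{for almost every }r_{-\lambda}.\tag{7}$$

*Then (R) holds for every $\lambda\in\Lambda$.*

*Proof.* For $p$ on $[0,1]^2$, let $\bar p(t)=\int_0^1p(st,t)\,ds$. If $p$ is a polynomial, then $G(z,t)=\int_0^1p(sz,t)\,ds-\bar p(t)$ lies in $\mathcal G$, and $LG=p-\bar p$. So for polynomials $p_i$ and bounded Borel $g$,

$$\int\omega^\lambda(r)\,g(r_{-\lambda})\prod_{i\in\lambda}\big(p_i(r_i,\tau_i)-\bar p_i(\tau_i)\big)\,dr=0.\tag{8}$$

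This identity is linear in each $p_i$ and is preserved under bounded pointwise limits. The functional monotone class theorem, applied to one index at a time, extends it to all bounded Borel $p_i$.

Take intervals $J_i=[q_i,q_i']$ with rational endpoints and $0<q_i<1$. Let $\psi_i$ be bounded and Borel, vanish outside $(0,q_i)$, and have integral zero. For $p_i(z,t)=t\,\psi_i(z)1\{t\in J_i\}$ we have $\bar p_i=0$. With $b_i=1\{\tau_i\in J_i\}$, equation (8) becomes

$$\int g(r_{-\lambda})\prod_{i\in\lambda}\psi_i(r_i)\,b_i(r)\,dr=0.\tag{9}$$

Let $\chi_i$ be bounded Borel functions on $(0,q_i)^2$. Integrate $\Delta_{a,a'}\prod_{i\in\lambda}b_i$ against $g(r_{-\lambda})\prod_i\chi_i(a_i,a_i')$. The result is the left side of (9) with

$$\psi_i(z)=\int_0^{q_i}\big(\chi_i(z,s)-\chi_i(s,z)\big)\,ds,\qquad z<q_i,$$

so it is zero. Hence $\Delta_{a,a'}\prod_{i\in\lambda}b_i=0$ for almost every $(a,a',r_{-\lambda})$ with $a,a'<q$.

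The same holds for each nonempty subset of $\lambda$, and there are only countably many choices of intervals. So for almost every cube, and for every choice of intervals with $q>a,a'$, all faces are balanced for $b$.

Suppose (R) failed on such a cube, at $r=(a,r_{-\lambda})$ and $r'=a'$. For each $i\in\lambda$, choose $J_i$ with $q_i>\max(a_i,a_i')$ that contains $\tau_i(r)$ but not $\tau_i(a',r_{-\lambda})$. The whole cube is then reversing, which contradicts lemma 8. □

*Proof that (b) implies (a).* Fix $\lambda\in\Lambda$. For $i\notin\lambda$, take any bounded positive densities $f_i$. For $i\in\lambda$, take

$$F_i(z)=z\,e^{\phi_i(z)-\phi_i(1)},\qquad\phi_i(z)=\alpha_iz+\beta_iz^{\ell_i},$$

with integers $\ell_i\ge1$. These are admissible for small $\alpha_i,\beta_i$, and $f_i(z)/F_i(t)=t^{-1}(LE_i)(z,t)$, where $E_i(z,t)=e^{\phi_i(z)-\phi_i(t)}$. So (b) gives

$$\int\omega^\lambda(r)\prod_{i\in\lambda}(LE_i)(r_i,\tau_i(r))\prod_{i\notin\lambda}f_i(r_i)\,dr=1.\tag{10}$$

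The linear span of the products $\prod_{i\notin\lambda}f_i$ contains the indicators of all rectangles. Setting $\alpha=\beta=0$ therefore shows that $\int\omega^\lambda\,dr_\lambda=1$ almost everywhere. This gives (P) and the integrability of $\omega^\lambda$.

Next differentiate (10) at $\alpha=\beta=0$, taking $k_i\ge0$ derivatives in $\alpha_i$ and one in $\beta_i$, for every $i\in\lambda$. Differentiation under the integral is valid because the parameter derivatives of $LE_i$ are uniformly bounded near zero. We obtain (7) for

$$G_i=(z-t)^{k_i}(z^{\ell_i}-t^{\ell_i}).$$

These polynomials span $\mathcal G$. Indeed, the homogeneous part of $\mathcal G$ of degree $m$ has dimension $m$. The $m$ polynomials with $k+\ell=m$ are linearly independent, since they vanish to the distinct orders $k+1$ along the diagonal. By multilinearity, (7) holds for all $G_i\in\mathcal G$, and lemma 12 gives (R). □

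### A.4 Proof of theorem 3

Standardize the priorities, which preserves the hypotheses. Fix $\lambda\in\Lambda$, a value of $r_{-\lambda}$ for which the infimum in (B) is positive, and $G_i\in\mathcal G$ for $i\in\lambda$. Define

$$H_i(z\mid t)=\frac zt\big(1+\epsilon_iG_i(z,t)\big),\qquad 0\le z\le t,\quad 0<t\le1.$$

For small $|\epsilon_i|$ this is a cdf on $(0,t)$, with density

$$K_i(z\mid t)=1\{z<t\}\,\frac{1+\epsilon_i(LG_i)(z,t)}{t}.$$

For small $|\epsilon_i|$ we also have $\partial_tH_i=-zt^{-2}(1+\epsilon_iG_i-\epsilon_it\,\partial_tG_i)\le0$. So the quantile function $Q_i(\xi,t)$ is nondecreasing in $t$.

Let $\tau^m=\lfloor m\tau\rfloor/m$. By (B), for large $m$ the vector $\tau^m_\lambda$ takes values in the finite lattice $T=\{1/m,2/m,\dots,1\}^\lambda$. Let $\xi_i$, $i\in\lambda$, be independent uniform variables. Then

$$\int\prod_{i\in\lambda}K_i(r_i\mid\tau^m_i(r))\,dr_\lambda=\sum_{t\in T}\mathbb P\Big(\tau^m_\lambda\big((Q_i(\xi_i,t_i))_{i\in\lambda},r_{-\lambda}\big)=t\Big).$$

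The right side is the expected number of fixed points of a random nondecreasing map from $T$ to itself. Such a map always has a fixed point, found by iterating from the least element (the finite case of Tarski's theorem). So the right side is at least $1$.

As $m\to\infty$, $\tau^m$ tends to $\tau$ from below. Each $K_i$ is left-continuous in $t$, and it is bounded when $t$ is bounded away from zero. Dominated convergence gives

$$M(\epsilon):=\int\omega^\lambda(r)\prod_{i\in\lambda}\big(1+\epsilon_i(LG_i)(r_i,\tau_i(r))\big)\,dr_\lambda\ \ge\ 1$$

for all small $\epsilon$. Taking $\epsilon=0$ and integrating over $r_{-\lambda}$ proves $\mathbb EW^\lambda\ge1$.

If $\mathbb EW^\lambda=1$, then $M(0)=1$ for almost every $r_{-\lambda}$. The function $M$ is affine in each $\epsilon_i$, so $M(0)$ is the average of its values at the corners of a small cube centered at $0$. Those values are all at least $1$, hence all equal $1$, and $M$ is constant. Its coefficient of $\prod_i\epsilon_i$ therefore vanishes, which is (7).

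If equality holds for all $\lambda\in\Lambda$, lemma 12 gives (R), and (B) gives (P). □
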